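# Generalized Semi-Infinite Programming: local minimizers under polynomial perturbations of low degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We perturb an arbitrary generalized semi-infinite program in $n$ variables by adding a linear form to the objective and polynomials of degree at most $\delta$ in the index variable to the constraint functions. For almost every perturbation whose index sets are locally bounded, each local minimizer satisfies the Symmetric Reduction Ansatz and is a nondegenerate Karush–Kuhn–Tucker point, provided $\delta\ge 2n-1$ for $C^2$ data or $\delta\ge n$ for $C^\infty$ data. For $C^\infty$ data with fixed numbers $m$ of index variables and $s$ of index constraints, the least sufficient degree has exact order $n^{1/\max\{1,m-s\}}$. For $m=1$ it equals $n$.

**Keywords** Semi-Infinite Programming · Reduction Ansatz · Genericity · Polynomial perturbation

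**AMS Subject Classification** 90C34 · 90C31 · 90C46

## 1 Introduction and the main result

For $n,m,s\ge1$ we study the problem

$$GSIP:\quad \text{minimize } f(x)\quad\text{s.t.}\quad x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_0(x,y)\ge0\text{ for all }y\in Y(x)\},$$

$$Y(x)=\{y\in\mathbb R^m\mid g_k(x,y)\le0,\ k=1,\dots,s\}.$$

All functions are at least of class $C^2$. Since $M$ may fail to be closed, one minimizes $f$ over $\overline M$, and this problem is called $\overline{GSIP}$. Its local minimizers include those of $GSIP$. The customary compactness hypothesis is the following.

**Assumption A** Each point of $\mathbb R^n$ has a neighborhood $U$ for which $\bigcup_{x\in U}Y(x)$ is bounded.

Under Assumption A, Günzel, Jongen and Stein [6] showed that, for generic data in the strong $C^d$-topology, $\overline M$ equals

$$M^{\max}=\{x\mid \max_{0\le k\le s} g_k(x,y)\ge0\text{ for all }y\in\mathbb R^m\}.$$

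In [8, Theorem 1] they proved that, again generically, every local minimizer is a Karush–Kuhn–Tucker (KKT) point at which the Symmetric Reduction Ansatz holds. Guerra Vázquez, Jongen and Shikhman [5] derived the closure formula from a stable and generic constraint qualification. Jongen and Shikhman [11] proved that a nonsmooth version of the Ansatz is generic and stable at all KKT points, and that generically these points are nondegenerate.

These theorems allow arbitrary perturbations of the data, so they give no information on structured classes. For instance, the data of a linear approximation problem are affine in $x$, and in polynomial optimization they have bounded degree. Both classes are nowhere dense in the strong topology.

For finite programs, Spingarn and Rockafellar [15] showed that almost all linear perturbations of the objective and constant perturbations of the constraints give nondegenerate minimizers. See [2] for semi-algebraic problems. For parametric lower level problems, such perturbations give regularity at almost every $x$ [9], which leaves open what happens at upper level minimizers. We ask which perturbations do the job for $GSIP$.

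Let $\Pi_\delta$ be the space of polynomials on $\mathbb R^m$ of degree at most $\delta$. For

$$\theta=(a,P)=(a,P_0,\dots,P_s)\in\Theta:=\mathbb R^n\times\Pi_\delta^{s+1}$$

let $GSIP(\theta)$ be the problem with data

$$F(x)=f(x)+a^\top x,\qquad G_k(x,y)=g_k(x,y)+P_k(y). \tag{1}$$

The dependence of the constraints on $x$ is left untouched. Put

$$r=\max\{1,m-s\},\qquad e=\min\Big\{j\in\mathbb N\ \Big|\ \binom{j+r}{r}>n\Big\}.$$

**Theorem 1 (Main result)** *Suppose that one of the following conditions holds:*

*(a) the data are of class $C^d$, $2\le d<\infty$, and $\delta\ge\max\{n,\,2n+3-2d\}$;*

*(b) the data are of class $C^\infty$ and $\delta\ge\min\{n,\,4e+2\}$.*

*Then there is a Lebesgue null set $\mathcal Z\subset\Theta$ such that, whenever $\theta\notin\mathcal Z$ and $GSIP(\theta)$ satisfies Assumption A, this problem has the following properties.*

*(i) $\overline M=M^{\max}$, and all local minimizers of $\overline{GSIP}(\theta)$ are KKT points.*

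*(ii) All these minimizers satisfy the Symmetric Reduction Ansatz.*

*(iii) Each of them is a nondegenerate minimizer of its reduced finite problem.*

The growth of the degree in (b) cannot be avoided.

**Theorem 2** *Let $(m-r+1)\binom{\delta+r}{r}\le n$. There are $C^\infty$ data such that, for all $\theta$ near $0$, Assumption A holds and $\overline{GSIP}(\theta)$ has a local minimizer violating the Symmetric Reduction Ansatz.*

Let $\delta^*$ be the least degree for which the conclusion of Theorem 1 holds for all $C^\infty$ data. The two theorems give

$$\delta^*=n\ \text{ for } m=1,\qquad \delta^*\asymp n^{1/\max\{1,m-s\}}\ \text{ for fixed } m,s.$$

**Corollary 3** *Let $\mathcal P$ be a finite-dimensional affine space of polynomial data that is invariant under (1) with $\delta=\min\{n,4e+2\}$. The data in $\mathcal P$ that satisfy Assumption A but violate one of (i)–(iii) lie in an algebraic hypersurface of $\mathcal P$.*

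The topological genericity theorem of [8] can also be recovered from our proof (Remark 13).

Transversality for polynomial families is usually obtained by Hermite interpolation, see for example [3]. Prescribing second order jets at $n+1$ arbitrary points takes degree $3n+2$. We get below this in two ways. For (a) we bound the number of active indices, counting singular ones twice. For (b) we show that the active indices at a KKT point are almost surely in good position for interpolation.

Section 2 contains the definitions and a form of Sard's theorem. The proofs are in Sect. 3.

## 2 Preliminaries

### 2.1 Karush–Kuhn–Tucker points

From now on $M$, $M^{\max}$ and $Y$ refer to the data (1). Put $K=\{0,\dots,s\}$ and

$$\sigma=\max_{k\in K}G_k,\qquad N(x)=\{y\mid\sigma(x,y)\le0\},\qquad K_0(x,y)=\{k\mid G_k(x,y)=0\}.$$

The set $M^{\max}$ is closed and contains $M$. If $N(x)=\emptyset$, then $x\in M$.

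Let $x\in M^{\max}$ and $y\in N(x)$, so that $y$ minimizes $\sigma(x,\cdot)$ with value $0$. Let $B$ be the matrix with rows $D_yG_k(x,y)$, $k\in K_0(x,y)$, and let $\mathbf 1$ be the all-ones vector. For $\gamma\in\mathbb R^{K_0(x,y)}$ define

$$v(\gamma)=\sum_k\gamma_k\nabla_xG_k(x,y),\qquad H(\gamma)=\sum_k\gamma_k\nabla_y^2G_k(x,y),$$

and put

$$\Gamma(x,y)=\{\gamma\ge0\mid \mathbf 1^\top\gamma=1,\ B^\top\gamma=0\},\qquad V(x,y)=v(\Gamma(x,y)).$$

We need the classical second order necessary condition.

**Lemma 4** *For every $\eta\in\ker B$ there is $\gamma\in\Gamma(x,y)$ with $\eta^\top H(\gamma)\eta\ge0$. In particular, $\Gamma(x,y)\neq\emptyset$.*

*Proof* Put $h_k=\eta^\top\nabla_y^2G_k(x,y)\eta$. Expansion along $y+t\eta+t^2u/2$ gives $\max_k(h+Bu)_k\ge0$ for all $u$. By linear programming duality, some $\gamma\in\Gamma(x,y)$ has $\gamma^\top h\ge0$. □

**Definition 5** ([8]) A point $x\in M^{\max}$ is a *KKT point* if $\nabla F(x)$ is a finite, possibly empty, nonnegative combination of vectors from $\bigcup_{y\in N(x)}V(x,y)$.

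### 2.2 The epigraph reformulation

Minimizing $\sigma(x,\cdot)$ amounts to the problem

$$Q(x):\quad\min_{y,z}\ z\quad\text{s.t.}\quad G_k(x,y)\le z,\ k\in K.$$

A minimizer of a finite problem is *nondegenerate* if the active gradients are linearly independent, the multipliers are positive and the second order sufficient condition holds [10]. For $\bar x\in M^{\max}$, call $\bar y\in N(\bar x)$ nondegenerate if $(\bar y,0)$ is a nondegenerate minimizer of $Q(\bar x)$. Explicitly, this says that for some $\gamma\in\Gamma(\bar x,\bar y)$

$$\ker B^\top=\mathbb R\gamma,\qquad\gamma>0,\qquad H(\gamma)\text{ is positive definite on }\ker B. \tag{2}$$

Such a point is isolated in $N(\bar x)$. The implicit function theorem continues $(\bar y,\gamma,0)$ to $C^1$ functions $y(x),\gamma(x),z(x)$ with

$$G_k(x,y(x))=z(x),\qquad \sum_k\gamma_k(x)\nabla_yG_k(x,y(x))=0,\qquad \mathbf 1^\top\gamma(x)=1, \tag{3}$$

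where $k\in K_0(\bar x,\bar y)$. Here $z(x)$ is the minimum of $\sigma(x,\cdot)$ on a fixed neighborhood of $\bar y$. Its gradient is

$$\nabla z(x)=\sum_k\gamma_k(x)\nabla_xG_k(x,y(x)), \tag{4}$$

so $z$ is of class $C^2$.

**Definition 6** ([7]) The *Symmetric Reduction Ansatz* at $\bar x\in M^{\max}$ is the requirement that every point of $N(\bar x)$ be nondegenerate.

Together with Assumption A, it implies that $N(\bar x)=\{y^1,\dots,y^p\}$ is finite and that $M^{\max}$ is described near $\bar x$ by the corresponding inequalities $z^i(x)\ge0$, see [7]. The *reduced problem* is to minimize $F$ subject to these inequalities.

**Remark 7** If the unperturbed problem satisfies Assumption A, a rescaling makes it hold for all $\theta$. Choose a continuous function $b$ with $Y(x)\subset\{|y|<b(x)\}$ for $\theta=0$. Then choose a smooth $h>0$ with

$$h(x,y)(1+|y|)^{\delta+1}\le\max_{k\ge1}g_k(x,y)\qquad\text{for }|y|\ge b(x).$$

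The functions $g_k/h$ describe the same unperturbed problem, and all their perturbations (1) satisfy Assumption A.

### 2.3 Sard's theorem without transversality

By Sard's theorem [14], the critical values of a $C^\varrho$ map from an $n_1$-manifold to an $n_2$-manifold form a null set if $\varrho>\max\{0,n_1-n_2\}$. We use the following consequence.

**Lemma 8** *Let $E:\Theta\times\mathbb R^l\to\mathbb R^{l'}$ be of class $C^\varrho$, $1\le\varrho\le\infty$. For almost every $\theta$, each solution $\zeta$ of $E(\theta,\zeta)=0$ with $\operatorname{rank}DE(\theta,\zeta)>l-\varrho$ satisfies*

$$\operatorname{range}D_\theta E(\theta,\zeta)\subset\operatorname{range}D_\zeta E(\theta,\zeta).$$

*Proof* Let $J$ be a set of more than $l-\varrho$ components. The points where $E_J=0$ and $DE_J$ is surjective form a $C^\varrho$ manifold of dimension less than $\dim\Theta+\varrho$. Almost every $\theta$ is a regular value of the projections of all these manifolds to $\Theta$.

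Given a solution over such a $\theta$, let $J$ index a basis of the row space of $DE$. The corresponding tangent space is $\ker DE$, and it projects onto $\Theta$. □

## 3 Proof of the main result

The set $\mathcal Z$ will be the union of the countably many null sets discarded below.

### 3.1 Proof of assertion (i)

We use Clarke's observation that almost all right-hand sides are calm [1], and a derivative estimate of the type given in [4].

Let $U\subset\mathbb R^n$ and $W\subset\mathbb R^m$ be closed balls with rational centers and radii. Put

$$\psi(x)=\min_{y\in W}\sigma(x,y),\qquad\varphi(\theta)=\inf\{F(x)\mid x\in U,\ \psi(x)\ge0\}.$$

Let $\theta+t$ arise from $\theta$ by adding the constant $t$ to every $P_k$. This adds $t$ to $\psi$. Hence the closed set of parameters with $\max_U\psi=0$ meets each line $\theta+\mathbb R$ once. It is null, and we discard it.

The function $t\mapsto\varphi(\theta+t)$ is nonincreasing and bounded below. It is differentiable almost everywhere on the half-line where it is finite. By Fubini's theorem, for almost every $\theta$ with $\varphi(\theta)<\infty$ there is $C>0$ with

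$$\varphi(\theta+t)\ge\varphi(\theta)-Ct\qquad\text{for all }t\ge0. \tag{5}$$

This condition is Borel, because $\varphi$ is lower semicontinuous and it suffices to consider rational $C$ and $t$. We discard the exceptions for all pairs $(U,W)$.

Now let Assumption A hold and let $\bar x\in M^{\max}$. We can choose an arbitrarily small $U$ with $\bar x\in\operatorname{int}U$, and $W$ with $N(x)\subset\operatorname{int}W$ for all $x\in U$. If $\bar x\notin\overline M$, take $U$ disjoint from $M$. Then $N(x)\ne\emptyset$ on $U$, so $\max_U\psi=\psi(\bar x)=0$. This was excluded, and therefore $\overline M=M^{\max}$.

Next let $\bar x$ minimize $F$ on $U\cap\overline M$. Then $\varphi(\theta)=F(\bar x)$, and (5) gives

$$F(x)-F(\bar x)\ge C\min\{0,\psi(x)\},\qquad x\in U. \tag{6}$$

If $N(\bar x)=\emptyset$, it follows that $\nabla F(\bar x)=0$. Otherwise let $\mathcal V$ be the compact set $\bigcup_{y\in N(\bar x)}V(\bar x,y)$. Fix $\xi\in\mathbb R^n$. The function $\phi(t)=\psi(\bar x+t\xi)$ is locally Lipschitz, with $\phi(0)=0$.

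For small $t>0$, a minimizer $y_t$ defining $\phi(t)$ lies in $\operatorname{int}W$. Thus $(t,y_t)$ is a local minimizer of $(t',y)\mapsto\sigma(\bar x+t'\xi,y)-\phi(t')$. If $\phi'(t)$ exists, there are therefore convex weights $\gamma_k$, supported on the maximal $G_k$, with

$$\phi'(t)=\sum_k\gamma_k\nabla_xG_k^\top\xi,\qquad\sum_k\gamma_k\nabla_yG_k=0\qquad\text{at }(\bar x+t\xi,y_t).$$

As $t\downarrow0$, all accumulation points of $\sum_k\gamma_k\nabla_xG_k$ lie in $\mathcal V$. Integration gives $\liminf_{t\downarrow0}\phi(t)/t\ge\min_{v\in\mathcal V}v^\top\xi$. By (6),

$$\nabla F(\bar x)^\top\xi\ge C\min\{v^\top\xi\mid v\in\mathcal V\cup\{0\}\}\qquad\text{for all }\xi.$$

Separation yields $\nabla F(\bar x)\in C\operatorname{conv}(\mathcal V\cup\{0\})$. So $\bar x$ is a KKT point.

### 3.2 Configurations of active indices

A *type* is a list $K^1,\dots,K^p$ of nonempty subsets of $K$, with $p\ge0$. There are countably many types. Consider $c=(x,y^1,\gamma^1,\dots,y^p,\gamma^p)$ with $\gamma^i\in\mathbb R^{K^i}$. Define $B_i$, $H_i=H(\gamma^i)$ and $v^i=v(\gamma^i)$ at $(x,y^i)$ as in Sect. 2.1, with $K^i$ in place of $K_0(x,y^i)$.

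We call $c$ a *configuration* if the $y^i$ are distinct and

$$E_i:=\big((G_k(x,y^i))_{k\in K^i},\ B_i^\top\gamma^i,\ \mathbf 1^\top\gamma^i-1\big)=0,\qquad i=1,\dots,p.$$

No sign conditions are imposed. Write $E=(E_1,\dots,E_p)$. The matrix

$$J_i=D_{(y^i,\gamma^i)}E_i=\begin{pmatrix}B_i&0\\H_i&B_i^\top\\0&\mathbf 1^\top\end{pmatrix}$$

has one more row than columns. Give $i$ the *weight* $w_i=1$ if $J_i$ is injective, and $w_i=2$ otherwise. The left kernel of $J_i$ has dimension at least $w_i$. If $w_i=1$, it is spanned by $(\gamma^i,0,0)$. Also, $w_i=1$ holds exactly when $\ker B_i^\top=\mathbb R\gamma^i$ and the form $H_i$ is nonsingular on $\ker B_i$.

A function vanishes *to order 1* at a point if its value is zero there, and *to order 2* if its gradient is zero as well.

**Definition 9** A configuration is *separated* if for each $i$ there is a polynomial $R_i$ of degree at most $\delta-w_i$ with $R_i(y^i)\neq0$ that vanishes to order $w_j$ at $y^j$ for all $j\ne i$.

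**Lemma 10** *Under (a), for almost every $\theta$, all configurations satisfy $\sum_iw_i\le\delta$ and are separated.*

*Proof* Take $\theta$ as in Lemma 8, applied for every type to $E$, with $\zeta=c$ and $\varrho=d-1$. Given a configuration, choose $u\in\mathbb R^m$ and a numbering with $u^\top y^1<\dots<u^\top y^p$. Put $\ell_j(y)=u^\top(y-y^j)$. If $\sum w_i\le\delta$, the polynomials $R_i=\prod_{j\ne i}\ell_j^{w_j}$ show that the configuration is separated.

Suppose instead that $\sum w_i>\delta$. Passing to the shortest initial segment with this property, we may assume

$$\sum_{i<p}w_i\le\delta,\qquad\sum_{i\le p}w_i=\delta+1+\epsilon,\qquad\epsilon\in\{0,1\}.$$

In both cases $p-\epsilon\ge\lceil\delta/2\rceil$.

We claim that the left kernel of $DE$ has dimension at most $\epsilon$. An element of this kernel has blocks $(\alpha^i,\eta^i,\beta_i)$ in the left kernels of the $J_i$. Thus $B_i\eta^i+\beta_i\mathbf 1=0$, and $\eta^i=0$ if $w_i=1$. Moreover,

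$$\sum_i\sum_{k\in K^i}\big(\alpha^i_k\dot P_k(y^i)+\gamma^i_k\nabla\dot P_k(y^i)^\top\eta^i\big)=0\qquad\text{for all }\dot P\in\Pi_\delta^{s+1}. \tag{7}$$

Such an element is zero if its nonzero blocks have total weight at most $\delta+1$. Indeed, suppose block $i$ is nonzero, and let $R$ be the product of the $\ell_j^{w_j}$ over the other nonzero blocks. Insert $\dot P_k=RT_k$ with $T_k\in\Pi_{w_i-1}$ in (7). Only term $i$ survives. The values $\dot P_k(y^i)$ are arbitrary, and so are the gradients if $w_i=2$. Hence $\alpha^i$, $\eta^i$ and $\beta_i$ vanish, a contradiction. This proves the claim for $\epsilon=0$.

Let $\epsilon=1$, so that $p\ge2$, and consider a kernel element with $\mathbf 1^\top\alpha^p=0$. Insert $\dot P_k=R:=\prod_{j<p}\ell_j^{w_j}$ for all $k$. Since $\nabla R(y^p)$ is a positive multiple of $u$, we get $u^\top\eta^p=0$. The same applies to all nearby $u$, so $\eta^p=0$. Taking for the $\dot P_k$ arbitrary scalar multiples of $R$ now gives $\alpha^p=0$. Thus block $p$ vanishes, and by the preceding paragraph so does the whole element. The claim follows.

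With $l$ the number of coordinates of $c$, the map $E$ has $l-n+p$ components. Since $\delta\ge2n+3-2d$,

$$\operatorname{rank}DE\ge l-n+p-\epsilon\ge l-n+\lceil\delta/2\rceil>l-(d-1).$$

By Lemma 8, the range of $D_cE$ has codimension at most $\epsilon$. But $D_cE$ consists of $\operatorname{diag}(J_1,\dots,J_p)$ and $n$ further columns. So this codimension is at least $\delta+1+\epsilon-n>\epsilon$, a contradiction. □

We now add multipliers $\mu\in\mathbb R^p$ and consider the square system

$$E=0,\qquad\nabla F(x)-\sum_i\mu_iv^i=0 \tag{8}$$

in $(c,\mu)$. A solution with distinct $y^i$ is a *KKT configuration* if $x\in M^{\max}$, $y^i\in N(x)$, $K^i=K_0(x,y^i)$, $\gamma^i\ge0$ and $\mu\ge0$. A *Lagrange polynomial* for $y^i$ is a polynomial equal to $1$ at $y^i$ and to $0$ at the other $y^j$.

The next lemma is the key to degrees below $n$. The use of a vanishing polynomial of least degree in Step 1 is borrowed from the solutions of the joints problem in [12, 13].

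**Lemma 11** *Let the data be of class $C^\infty$, $m>s$ and $\delta\ge4e+1$. For almost every $\theta$, in every KKT configuration with $p\le n$ and $\mu>0$, each $y^i$ has a Lagrange polynomial $S_i\in\Pi_e$.*

*Proof* Let $I$ be the set of those $i$ for which no such $S_i$ exists, and suppose $I\ne\emptyset$. The polynomial $S=1-\sum_{j\notin I}S_j$ equals $1$ at $y^i$ for $i\in I$, and $0$ at the other points. Put

$$\mathcal L_j=\{(R(y^i))_{i\in I}\mid R\in\Pi_j\}\subset\mathbb R^I.$$

The space $\mathcal L_e$ contains no coordinate vector, since subtracting multiples of the $S_j$, $j\notin I$, would then produce a Lagrange polynomial for an index in $I$. With componentwise multiplication, it follows that

$$u\in\mathbb R^I,\quad u\,\mathcal L_{e+1}\subset \mathcal L_e\quad\Longrightarrow\quad u=0. \tag{9}$$

Indeed, multiplying by polynomials gives $u\mathcal L_{j+1}\subset \mathcal L_j$ for all $j\ge e$. Hence $u^j\mathcal L_{e+j}\subset \mathcal L_e$, and $\mathcal L_{e+j}=\mathbb R^I$ for large $j$.

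*Step 1: a vanishing polynomial.* Since $\operatorname{rank}B_i\le|K^i|-1\le s$, we have $\dim\ker B_i\ge r$. Choose a linear map $\pi:\mathbb R^m\to\mathbb R^r$ that maps every $\ker B_i$ onto $\mathbb R^r$. As $|I|\le n<\binom{e+r}{r}$, some nonzero polynomial of degree at most $e$ vanishes at all $\pi y^i$, $i\in I$.

Let $T_0$ be such a polynomial of least degree. It is not constant, and by minimality its gradient is nonzero at one of these points, say at $\pi y^1$. Put $T=T_0\circ\pi$ and $q_i=\nabla(S^2T)(y^i)$. Then $q_i=\nabla T(y^i)$ for $i\in I$ and $q_i=0$ otherwise, and

$$q_1^\top\xi=1\quad\text{for some }\xi\in\ker B_1. \tag{10}$$

*Step 2: lifting variations of $\theta$.* Put $\lambda^i=\mu_i\gamma^i$, $\zeta^i=(y^i,\lambda^i)$, $\zeta=(x,\zeta^1,\dots,\zeta^p)$ and

$$L=F(x)-\sum_i\sum_{k\in K^i}\lambda^i_kG_k(x,y^i).$$

Choose $X\in\mathbb R^{m\times m}$ with range $\ker B_1$. Then $(\zeta,T,X)$ solves the $C^\infty$ system

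$$\nabla_\zeta L=0,\qquad T(y^i)=0\ \ (i\in I),\qquad B_1X=0, \tag{11}$$

in which $T\in\Pi_e$ and $X$ count as unknowns. There are countably many such systems. We take $\theta$ outside their exceptional sets from Lemma 8, whose rank condition is void for $\varrho=\infty$. Then every $\dot\theta\in\Theta$ has a *lift* $(\dot\zeta,\dot T,\dot X)$ solving the linearization of (11).

Define $\rho(\dot\zeta)=(q_i^\top\dot y^i)_{i\in I}$. Linearizing $T(y^i)=0$ shows that

$$\rho(\dot\zeta)\in \mathcal L_e\quad\text{for every lift.} \tag{12}$$

The first equation of (11) linearizes to $A\dot\zeta+C\dot\theta=0$, with the symmetric matrix $A=\nabla^2_\zeta L$ and $C=D_\theta\nabla_\zeta L$. Put

$$A_i=\begin{pmatrix}\mu_iH_i&B_i^\top\\B_i&0\end{pmatrix},\qquad\hat q_i=\begin{pmatrix}q_i\\0\end{pmatrix}.$$

We use variations with arbitrary $\dot a$ and with $\dot P_k=S^2TR$ for all $k$, where $R\in\Pi_{e+1}$. They have degree at most $4e+1$. The $x$-block of $C\dot\theta$ is then $\dot a$, and its $\zeta^i$-block is $-\mu_iR(y^i)\hat q_i$.

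Since lifts exist, every $\kappa\in\ker A$ is orthogonal to all these vectors $C\dot\theta$. In particular its $x$-block vanishes, and we obtain

$$A_i\kappa^i=0\ \text{ for all } i,\qquad\rho(\kappa)\perp \mathcal L_{e+1}. \tag{13}$$

Here orthogonality in $\mathbb R^I$ refers to the scalar product with the positive weights $\mu_i$.

Suppose now that $\omega=(0,\omega^1,\dots,\omega^p)$ satisfies

$$A_i\omega^i=-\mu_iR(y^i)\hat q_i,\qquad i=1,\dots,p. \tag{14}$$

Then $A\omega+C\dot\theta=0$ for a suitable $\dot a$. A lift of this $\dot\theta$ has $\dot\zeta=\omega+\kappa$ with $\kappa\in\ker A$.

*Step 3: each $\hat q_i$ is orthogonal to $\ker A_i$.* Let $I'\subset I$ be the set of indices where this fails, and let $u$ be its indicator vector. Given $b\in \mathcal L_{e+1}$, choose $\omega^i\in\ker A_i$ with $\rho(\omega)=ub$. This solves (14) for $R=0$. Let $\omega+\kappa$ be a corresponding lift.

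By (13), $\rho(\kappa)$ is supported on $I'$ and orthogonal to $b$. Hence it is orthogonal to $\rho(\omega)$. By (12) and (13), it is also orthogonal to $\rho(\omega+\kappa)$. Therefore $\rho(\kappa)=0$ and $ub\in \mathcal L_e$. Now (9) gives $I'=\emptyset$. In particular, $\rho$ vanishes on $\ker A$.

*Step 4: contradiction.* By Step 3 there are vectors $\tau^i$ with $A_i\tau^i=-\mu_i\hat q_i$. Put $u_i=\hat q_i^\top\tau^i$ for $i\in I$. For each $R\in\Pi_{e+1}$, the vectors $\omega^i=R(y^i)\tau^i$ solve (14), and a corresponding lift has $\rho(\dot\zeta)=(u_iR(y^i))_{i\in I}$. By (12) and (9), $u=0$.

Take the lift for $R=1$ and put $\eta=\dot y^1$. It satisfies $\dot x=0$, $B_1\eta=0$ and $q_1^\top\eta=0$. The last equation of (11) linearizes to $\dot B_1X+B_1\dot X=0$, where row $k$ of $\dot B_1$ is $\eta^\top\nabla_y^2G_k+q_1^\top$. Multiplying from the left by any $\gamma\in\Gamma(x,y^1)$ gives

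$$\eta^\top H(\gamma)\xi'=-q_1^\top\xi'\qquad\text{for all }\xi'\in\ker B_1.$$

In particular $\eta^\top H(\gamma)\eta=0$. With $\xi$ from (10),

$$(\xi+t\eta)^\top H(\gamma)(\xi+t\eta)=\xi^\top H(\gamma)\xi-2t.$$

For large $t$ this is negative on the whole compact set $\Gamma(x,y^1)$, contradicting Lemma 4. □

Separation implies nondegeneracy already for $C^2$ data.

**Lemma 12** *For almost every $\theta$, each solution $(c,\mu)$ of (8) with $c$ separated has the following properties.*

*(α) All $\mu_i$ and all $\gamma_k^i$ are nonzero.*

*(β) For all $i$, $\operatorname{rank}B_i=\min\{m,|K^i|-1\}$ and $H_i$ is nonsingular on $\ker B_i$.*

*(γ) The Jacobian of (8) with respect to $(c,\mu)$ is nonsingular.*

*Proof* Fix a type and a pair $(\bar P,\bar c)$ with $\bar c$ separated. For a fixed $i$ consider the $C^1$ map

$$\Lambda_i(P,c)=\big(x,y^i,\gamma^i,\ \mathcal J,\ (E_j)_{j\ne i}\big).$$

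Here $\mathcal J$ consists of $(G_k(x,y^i))_{k\in K^i}$ and $B_i$. If $w_i=2$ at $(\bar P,\bar c)$, it also contains the symmetric matrices $\nabla^2P_k(y^i)$, $k\in K^i$.

We show that $\Lambda_i$ is a submersion at $(\bar P,\bar c)$. It suffices to produce all variations of $\mathcal J$ and of the $E_j$ with $x,y^i,\gamma^i$ fixed. Varying $(y^j,\gamma^j)$ produces $\operatorname{range}J_j$ in the component $E_j$, so we may work modulo these ranges.

A variation $\dot P$ vanishing to order $w_j$ at $y^j$ changes $E_j$ by an element of $\operatorname{range}J_j$. For $w_j=2$ the change is zero, and for $w_j=1$ it is orthogonal to $(\gamma^j,0,0)$. Hence variations $\dot P_k\in R_i\Pi_{w_i}$ produce every change of $\mathcal J$ and nothing else. Modulo these, variations $\dot P_k\in R_j\Pi_1$ produce every change of the first two blocks of $E_j$ and nothing else. The last entry of $E_j$ is covered by $\operatorname{range}J_j$. So $\Lambda_i$ is a submersion.

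In the target of $\Lambda_i$, the equations $E=0$ are independent, because $\gamma^i\ne0$. They define a manifold $\mathcal W_i$. Consequently $E$ is a submersion near $(\bar P,\bar c)$, its zero set there is a $C^1$ manifold $\mathcal M$ of dimension $\dim\Theta-p$, and each $\Lambda_i:\mathcal M\to\mathcal W_i$ is a submersion. For $p=0$, $\mathcal M$ is the space of all $(P,x)$.

The following subsets of $\mathcal W_i$ are null.

- The set where some $\gamma^i_k$ vanishes.
- The set where $\operatorname{rank}B_i<\min\{m,|K^i|-1\}$. Indeed, for fixed $\gamma^i$, the matrix $B_i$ ranges over all linear maps $\mathbb R^m\to(\gamma^i)^\perp$.
- If $w_i=2$, the set where $H_i=\sum_k\gamma_k^i(\nabla^2_yg_k+\nabla^2P_k)$ is singular on $\ker B_i$. With all other coordinates fixed, this is a proper algebraic condition on the matrices $\nabla^2P_k(y^i)$.

Their preimages in $\mathcal M$ are null. If $w_i=1$, then (β) holds for this $i$ on all of $\mathcal M$ after shrinking. Thus (α) and (β) hold almost everywhere on $\mathcal M\times\mathbb R^p$.

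Now consider the $C^1$ map

$$\Phi:\mathcal M\times\mathbb R^p\to\Theta,\qquad\Phi(P,c,\mu)=\Big(\sum_i\mu_iv^i-\nabla f(x),\ P\Big).$$

Its fibre over $\theta$ consists of the solutions of (8) in $\mathcal M\times\mathbb R^p$. Source and target have equal dimension. So $\Phi$ maps null sets to null sets, and its critical values form a null set. At a regular point of $\Phi$, (γ) holds. Countably many manifolds $\mathcal M$ cover all separated pairs, which completes the proof. □

### 3.3 Proof of assertions (ii) and (iii)

If (b) holds with $\delta\ge n$, then (a) holds for large $d$. Otherwise $4e+2\le\delta<n$. This forces $r\ge2$, so Lemma 11 applies.

Let $\theta\notin\mathcal Z$ satisfy Assumption A, and let $x$ be a local minimizer. By (i), Carathéodory's theorem and the convexity of the sets $V(x,y)$, there is a KKT configuration at $x$ with $p\le n$ and $\mu>0$. If $N(x)$ contains a further point $y^{p+1}$, we can append it with some $\gamma^{p+1}\in\Gamma(x,y^{p+1})$ and $\mu_{p+1}=0$.

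Both the original and the extended configuration are separated. Under (a), this is Lemma 10. Otherwise take the $S_i$ from Lemma 11. For the extended configuration, choose affine functions $\ell_i$ with $\ell_i(y^i)=1$ and $\ell_i(y^{p+1})=0$. Then the $S_i\ell_i$ and $1-\sum_iS_i\ell_i$ are Lagrange polynomials. In either configuration the squares of the Lagrange polynomials have degree at most $2e+2\le\delta-2$ and serve as the $R_i$.

Since (α) excludes $\mu_{p+1}=0$, we conclude that $N(x)=\{y^1,\dots,y^p\}$ and that (α)–(γ) hold. In particular $\gamma^i>0$. For each $i$ there are two cases.

**Case 1** ($\operatorname{rank}B_i=|K^i|-1$) Here $\Gamma(x,y^i)=\{\gamma^i\}$. Lemma 4 and (β) give (2), so $y^i$ is nondegenerate.

**Case 2** ($\operatorname{rank}B_i=m<|K^i|-1$) As in [8], we exclude this case by finding a feasible descent direction. Say $i=1$. Choose $\nu\ne0$ with $B_1^\top\nu=0$, $\mathbf 1^\top\nu=0$ and $\gamma^1+\nu>0$.

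The vectors $v^1,\dots,v^p,v(\nu)$ are linearly independent. Indeed, a relation $\sum_j\alpha_jv^j+\beta v(\nu)=0$ gives a kernel vector of the Jacobian in (γ), with $\dot\mu=\alpha$, $\dot\gamma^1=\beta\nu/\mu_1$ and all other entries zero.

Put $\tilde\gamma^1=\gamma^1+\nu$ and $\tilde\gamma^j=\gamma^j$ for $j\ge2$. By independence and $\mu_1>0$, there is $\xi$ with

$$\nabla F(x)^\top\xi<0,\qquad v(\tilde\gamma^j)^\top\xi=1,\quad j=1,\dots,p.$$

By local minimality, $x+t\xi\notin M$ for small $t>0$. So there are points $y_t\in N(x+t\xi)$. By Assumption A, they converge to some $y^j$ along a sequence $t\downarrow0$.

If $j$ is in Case 1, then

$$0\ge\sigma(x+t\xi,y_t)\ge z^j(x+t\xi)=t+o(t),$$

which is impossible. If $j$ is in Case 2, then $B_j$ is injective and $B_j^\top\gamma^j=0$ with $\gamma^j>0$. Hence $\max_k(B_j\eta)_k\ge c_0|\eta|$ for some $c_0>0$ and all $\eta$. The inequalities $G_k(x+t\xi,y_t)\le0$ then force $y_t-y^j=O(t)$, and so

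$$0\ge\sum_k\tilde\gamma^j_kG_k(x+t\xi,y_t)=t+o(t).$$

This is impossible as well.

Thus only Case 1 occurs, and (ii) is proved.

For (iii), consider the KKT matrix of the reduced problem,

$$\begin{pmatrix}\nabla^2\big(F-\sum_i\mu_iz^i\big)(x)&-\mathbf V\\ \mathbf V^\top&0\end{pmatrix},\qquad \mathbf V=(v^1,\dots,v^p).$$

Let $(\xi,\dot\mu)$ lie in its kernel. By (3) and (4), the choice $\dot y^i=Dy^i(x)\xi$, $\dot\gamma^i=D\gamma^i(x)\xi$ extends it to a kernel vector of the Jacobian in (γ). So the matrix is nonsingular.

Hence the $v^i$ are independent and the Hessian block is nonsingular on $\ker\mathbf V^\top$. By local minimality it is positive semidefinite there, and therefore positive definite. Since $\mu>0$, assertion (iii) follows. This proves Theorem 1. □

### 3.4 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2* We construct a problem in which $x$ cancels the perturbation along an $r$-dimensional subspace of indices.

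Put $l=m-r\le s$ and write $y=(u,w)\in\mathbb R^r\times\mathbb R^l$. By hypothesis we may write $x=(X,x')$, where $X=(X_0,\dots,X_l)$ is a tuple of polynomials in $u$ of degree at most $\delta$ and $x'$ collects any remaining coordinates. Define

$$b_j(u)=\exp(ju_1)\ \ (0\le j\le l),\qquad L_0=\sum_{j=1}^lb_jw_j,\qquad L_j=-w_j\ \ (1\le j\le l),$$

$$\tau_X(u)=\frac{\sum_{j=0}^lb_j(u)X_j(u)}{\sum_{j=0}^lb_j(u)}.$$

Let $\chi\ge0$ be a smooth function that vanishes for $|y|\le2$ and is at least $|y|^{\delta+2}$ for large $|y|$. Take

$$f=\int_{|u|\le1}\tau_X\,du+|x'|^2,\qquad g_j=\chi+X_j(u)+L_j\ \ (0\le j\le l),\qquad g_k=\chi-1\ \ (l<k\le s).$$

The growth of $G_1$ ensures Assumption A for all $\theta$.

Define $\bar x$ by $X_j=-P_j(\cdot,0)$ and $x'=-a'/2$, where $a'$ is the part of $a$ belonging to $x'$. For small $\theta$, the set $Y(\bar x)$ lies in a fixed ball $W$ about $0$ of radius at least $2$. Writing $x=\bar x+(\xi,\xi')$, we have on $W$

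$$G_j(x,y)=\chi(y)+\xi_j(u)+L_j+O(|\theta||w|),\qquad0\le j\le l. \tag{15}$$

Since $\sum_{j=0}^lb_jL_j=0$, there is $c_0>0$ with $\max_jL_j\ge c_0|w|$ on $W$. Let $\theta$ be small and $y\in Y(\bar x)$. If $w\ne0$, then (15) makes some $G_j(\bar x,y)$ positive, and this must be $G_0$. If $w=0$, then $G_0(\bar x,y)=\chi(y)\ge0$. Hence $\bar x\in M$.

Now let $x\in\overline M\subset M^{\max}$ be close to $\bar x$, and let $|u|\le1$. The choice $w_j=\xi_j(u)-\tau_\xi(u)$ gives $\xi_j(u)+L_j=\tau_\xi(u)$ for all $0\le j\le l$. At this point $\chi=0$ and $G_k<0$ for $k>l$. So (15) and $\sigma\ge0$ imply $\tau_\xi(u)\ge-C|\theta||\xi|$. Therefore

$$F(x)-F(\bar x)\ge\int_{|u|\le1}|\tau_\xi|\,du-C'|\theta||\xi|+|\xi'|^2,$$

with constants independent of $\theta$. The integral is a norm in $\xi$, because the $b_j$ are linearly independent over the polynomials. Thus $\bar x$ is a local minimizer for all small $\theta$.

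Finally, $N(\bar x)$ contains $\{(u,0)\mid|u|\le1\}$. These points are not isolated, so they are degenerate. □

*Proof of Corollary 3* Assumption A and the conjunction of (i)–(iii) can be expressed by first-order formulas in the coefficients. Here we use that (iii) bounds $|N(x)|$ by $n$, and that the derivatives of the $z^i$ are determined by differentiating (3) and (4). By the Tarski–Seidenberg theorem, the exceptional set is semi-algebraic.

By Theorem 1, it meets every translate of $\Theta$ in $\mathcal P$ in a null set. So it is null by Fubini's theorem. A semi-algebraic null set lies in an algebraic hypersurface. □

**Remark 13** The theorem of [8] is recovered as follows. Fix a type and a compact set of pairs $(c,\mu)$ with distinct $y^i$. The data for which all solutions of (8) in this set satisfy (α)–(γ) form a $C^2$-open set. By Lemmas 10 and 12 this set is dense in the strong $C^d$-topology: take $\delta=2n$ and cut off the perturbation (1) outside a large ball. Countably many compact sets exhaust all pairs, so (α)–(γ) hold generically. Under Assumption A, assertion (i) follows from the generic constraint qualification of [5, 11]. Section 3.3 then gives (ii) and (iii).

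**Remark 14** We do not know whether $\delta=n$ suffices for all $C^2$ data. For $m\ge2$, the exact value of $\delta^*$ also remains open.
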